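# The Long-Horizon Mean-Variance Frontier under Wealth-Proportional Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the long-horizon behavior of the multi-period mean-variance frontier under borrowing bans, leverage caps and other linear limits proportional to wealth. Returns are bounded and i.i.d., the feasible portfolios form a polytope, and wealth stays positive. For a target mean $e^{\kappa T}$ we study the least ratio of variance to squared mean. When $\kappa$ lies above a Riccati rate and below the Kelly rate, this ratio has a limit that does not depend on $\kappa$, and it leaves that plateau through a Gaussian window at the Kelly rate. For larger $\kappa$ its exact order is $T^{\beta/(1-p)}e^{TI}$, provided the corresponding second moment exceeds the Riccati floor. With cash and a no-overshoot condition, its exact order below the Kelly rate is $T^{-\beta}e^{-TI}$. The numbers $p,I,\beta$ come from one-period problems, and isolated rates at which the active constraints change are excluded. For nonlattice returns both orders become asymptotic equivalences, which a feedback rule attains to any prescribed accuracy.

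## I. Introduction

This paper concerns dynamic mean-variance (MV) selection when positions are limited in proportion to current wealth. Such limits have the form $Hu_t\le d|x_t|$. They include borrowing bans, leverage caps, and the long-only, fully invested portfolios of Markowitz [2].

Li and Ng [3] solved the unconstrained problem by embedding it in a quadratic tracking problem. Cone constraints keep the value function piecewise quadratic [4], [5]. Wu, Gao, Li and Shi [1] showed that $Hu_t\le d|x_t|$ does so too when the state is steered to zero, and they solved that problem by two coupled Riccati equations. Their MV application, however, covers only the no-shorting cone. The embedding shifts wealth by the target, and for $d\ne0$ this shift destroys homogeneity. Beyond cones, the literature offers a solution under a solvency constraint in complete markets [6], numerical methods [7], and a free-boundary description for interval constraints [8].

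A second line of work studies long-run growth [9], [10] and its conflict with MV efficiency [11]. Optimal outperformance and shortfall probabilities are known to be dual to power-utility problems [12]–[14], at the level of exponential rates. Those results concern probabilities, whereas a variance also charges for overshooting the target.

We obtain the frontier itself, including its polynomial factor. Let $F_T(m)$ be the least variance at mean $m$, let $g$ be the Kelly growth rate, and let $\lambda$ be the growth rate of the Riccati recursion of [1] with zero running cost. For bounded i.i.d. returns and the constraints of Assumption 1, Theorem 3 gives the following.

| Target $m$ | $F_T(m)/m^2$ | Further conditions |
|---|---|---|
| $e^{\kappa T}$, $\lambda/2<\kappa<g$ | $\to 1/w_*-1$ | none |
| $e^{gT+z\sigma\sqrt T}$ | $\to 1/(w_*\Phi(-z))-1$ | $\lambda<2g$ |
| $e^{\kappa T}$, $\kappa>g$ | $\asymp T^{\beta/(1-p)}e^{TI}$ | $2\kappa+I>\lambda$, $p\in(0,1)$ regular |
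| $e^{\kappa T}$, $\kappa<g$ | $\asymp T^{-\beta}e^{-TI}$ | cash, no overshoot, $p<0$ regular |

Here $w_*\in(0,1]$ does not depend on the target, and $\sigma$ is the volatility of the Kelly log return. The power-utility exponent $p$ is determined by $\kappa$, and $I$ is an associated relative entropy. The polynomial exponent is

$$\beta=\frac{1-p}{2(1-p+p\varrho)},$$

where $\varrho$ is the share of log-return variance spanned by trades that the active constraints leave free. At $\varrho=0$ this is the Bahadur–Rao exponent $1/2$ [15]. At $\varrho=1$ it is the exponent $(1-p)/2$ familiar from optimal hypothesis tests [16].

For nonlattice returns, the last two rows hold with a limiting constant, and Theorem 4 gives a feedback rule that approaches it. Except near the terminal date, the rule holds the power-utility portfolio matched to the growth rate still required. Forré [17] proposed such a recalculated tilt as a heuristic for sequential tests; see also [18]. Our proofs use comparison arguments for monotone recursions, in the spirit of [19], and Stone's local limit theorem [20].

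Section II formulates the problems. Sections III and IV analyze the tracking problem, and Section V derives the frontier and the policy. Section VI gives examples, and Section VII concludes.

*Notations.* $\Phi$ is the standard normal distribution function. We write $a_T\sim b_T$ if the ratio tends to one, and $a_T\asymp b_T$ if it eventually lies between two positive constants. The constants $c,C>0$ may change from line to line. A random variable is *nonlattice* if no set $a+h\mathbb Z$ carries its law.

## II. Problem Formulations

### A. The Constrained MV Problem

As in [1], consider

$$x_{t+1}=A_tx_t+B_tu_t,\qquad Hu_t\le d|x_t|. \tag{1}$$

The pairs $(A_t,B_t)$ are i.i.d. copies of $(A,B)$, where $A$ is a scalar and $B$ a row vector. The control $u_t$ depends on the returns before time $t$. Put $\mathcal K=\{K:HK\le d\}$ and $R(K)=A+BK$.

**Assumption 1.** The pair $(A,B)$ is bounded and $E[B'B]\succ0$. The set $\mathcal K$ is nonempty and bounded, and $R(K)$ is bounded below by a positive constant on it. No maximizer of $ER(K)$ has constant $R(K)$.

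This assumption is in force throughout. Positive wealth stays positive, and $u_t=x_tK_t$ with $K_t\in\mathcal K$. Positive linear combinations of admissible wealth processes are admissible, so wealth can be split into separate accounts.

We say that *cash is available* if $A\equiv1$ and $d\ge0$. Then $x_t$ is discounted wealth and $B$ is the excess return. For the fully invested problem, $A$ is the gross return of one asset, $B$ lists the differences of the other returns from it, and $\mathcal K$ is a simplex.

With $x_0=1$, the frontier is

$$F_T(m)=\inf\{\operatorname{Var}(x_T):Ex_T=m\}.$$

### B. The Tracking Problem

Following [3], define for initial wealth $x>0$

$$V_s(x)=\min E(x_s-1)^2,\qquad W_s(x)=1-V_s(x)=\max E[2x_s-x_s^2].$$

The function $V_s$ is convex, and dynamic programming gives

$$W_{s+1}(x)=\max_{K\in\mathcal K}EW_s(xR(K)). \tag{2}$$

Let $\lambda=\min_{K\in\mathcal K}\log ER(K)^2$, with minimizer $\hat K$. With zero running cost and unit terminal weight, the Riccati recursion of [1] has the solution $\hat G_t=e^{\lambda(T-t)}$. Thus $Ex_s^2\ge x_0^2e^{\lambda s}$ for every policy, with equality under $\hat K$. We call this bound the *Riccati floor*.

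## III. Solution Scheme for the Tracking Problem

### A. One-Period Problems

For $p<1$, let $K(p)$ maximize $E[(R(K)^p-1)/p]$ over $\mathcal K$, read as $E\log R(K)$ at $p=0$. Put $R_p=R(K(p))$ and $\Lambda(p)=\log ER_p^p$. Let $Q_p$ have density $R_p^pe^{-\Lambda(p)}$, and write $E_p$ for its expectation. Define

$$\ell(p)=E_p\log R_p,\qquad \sigma^2(p)=\operatorname{Var}_p\log R_p,\qquad I(p)=p\ell(p)-\Lambda(p).$$

The Kelly rate is $g=\ell(0)$. The first-order condition for $K(p)$ is

$$E_p[R(K)/R_p]\le1\qquad(K\in\mathcal K). \tag{3}$$

We also use $Q_p$ for the product measure over time. Let $S_t$ be the sum of the first $t$ copies of $\log R_p-\ell(p)$, a centered walk under $Q_p$. On events determined by the first $t$ periods,

$$dP/dQ_p=e^{-pS_t-tI}.$$

By (3), the wealth under any policy satisfies

$$x_t=x_0e^{t\ell+S_t}\vartheta_t,\qquad E_p\vartheta_t\le1. \tag{4}$$

Call $p$ *regular* if the set of constraints active at $K(p')$ is the same for all $p'$ near $p$. Let $\mathcal Z$ be the null space of the active rows of $H$. Let $\varrho(p)$ be the largest squared $Q_p$-correlation between $\log R_p$ and $Bv/R_p$ over nonzero $v\in\mathcal Z$, with $\varrho=0$ if $\mathcal Z=\{0\}$. Put

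$$\beta(p)=\frac{1-p}{2(1-p+p\varrho(p))}.$$

**Lemma 1.** *The map $K(p)$ is continuous, and $\sigma(p)>0$. The irregular values of $p$ are isolated. Near a regular $p\neq0$, the map $K$ is analytic, $\Lambda'=\ell$, and $\ell'=\sigma^2/(2\beta)>0$.*

*Proof.* The objective is jointly analytic, with Hessian $(p-1)E[R^{p-2}B'B]\prec0$ in $K$. Its maximizer is therefore unique and continuous. If $R_p$ were constant, (3) would show that it has maximal mean, contrary to Assumption 1.

Fix $p_0$, and consider an active set that occurs along a sequence $p\to p_0$. Then $K(p_0)$ is a critical point on the affine space where those constraints are equalities. The implicit function theorem gives a locally unique analytic curve of such critical points. Hence, near $p_0$, the map $K$ is a continuous selection from finitely many analytic curves.

On a small interval on either side of $p_0$, two of these curves either coincide or never meet. Along each curve, every constraint is either always or never active there. So $K$ follows one curve, with one active set, on each side.

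The envelope theorem gives $\Lambda'=\ell$. Choose a basis $v_j$ of $\mathcal Z$ and put $\xi=(Bv_j/R_p)_j$, so that $E_p\xi=0$. In these coordinates, the second derivatives of $\log ER(K)^p$ in $(p,p)$, $(p,K)$ and $(K,K)$ are

$$\sigma^2,\qquad p\operatorname{Cov}_p(\log R_p,\xi),\qquad p(p-1)E_p[\xi\xi'].$$

Their Schur complement is $\Lambda''=\sigma^2(1+p\varrho/(1-p))=\sigma^2/(2\beta)$. ∎

Thus $\ell$ is strictly increasing. For $p\ne0$, the number $I(p)$ is the relative entropy of $Q_p$ and is positive. If cash is available, (3) at $K=0$ and Jensen's inequality give $\ell(p)>0$.

### B. Asymptotic Separation Theorem

**Assumption 2.** The exponent $p$ is regular, and one of the following holds.

- **(U)** $0<p<1$ and $2\ell(p)-I(p)>\lambda$.
- **(L)** Cash is available, $p<0$, and $\operatorname{ess\,sup}|p|BK(p)<2$.

The inequality in (U) holds for all $p\in(0,1)$ when $\lambda\le2g$, and in particular with cash. The inequality in (L) is the no-overshoot condition. If feasible excess returns never exceed $\bar b$, it holds for $-2/\bar b<p<0$.

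Fix $p_0$ satisfying Assumption 2 and put $\ell_0=\ell(p_0)$. Choose $\delta<1/4$ so that the same case of the assumption holds for all rates in $J=[\ell_0-4\delta,\ell_0+4\delta]$. On $J$ we regard $p,I,\sigma,\beta$ as analytic functions of $\ell$. Then

$$I'=p,\qquad I''=2\beta/\sigma^2.$$

Put $f_s=W_s$ in case (U) and $f_s=V_s$ in case (L). In both cases $f_s/p$ is concave and is the value of a maximization problem. Write $U_s(\ell)=-\log f_s(e^{-s\ell})$.

**Lemma 2.** *For large $s$, uniformly in $\ell\in J$,*

$$e^{-sI(\ell)-C\sqrt s}\le f_s(e^{-s\ell})\le Ce^{-sI(\ell)}.$$

*Proof.* Let $x=e^{-s\ell}$ and $p=p(\ell)$.

*Case (U).* Since $2y-y^2\le2y^p$ for $y>0$, we have for all $x>0$ and $0<p<1$

$$W_s(x)\le2x^pe^{s\Lambda(p)}. \tag{5}$$

This is the upper bound.

For the lower bound, use two accounts. The first starts with $\varepsilon x$. It holds $K(p)$ until $\tau=\min\{t:|S_t|>\sigma\sqrt{2s}\}\wedge s$, and $\hat K$ afterwards. Call its terminal value $\varepsilon X$. The second account holds $\hat K$ throughout and ends at $X'$, with $EX'^2\le e^{-s(2\ell-\lambda)}$.

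By Kolmogorov's inequality, the walk stays in the band with $Q_p$-probability at least $1/2$. Changing measure and using (U), we get

$$EX\ge e^{-sI-C\sqrt s},\qquad EX^2=E_p\,e^{(2-p)S_\tau-\tau I-(2\ell-\lambda)(s-\tau)}\le e^{-sI+C\sqrt s}.$$

With $\varepsilon=\frac12e^{-2C\sqrt s}$,

$$W_s(x)\ge2\varepsilon EX-2\varepsilon^2EX^2-2EX'^2\ge\tfrac12e^{-sI-3C\sqrt s}-2e^{-s(2\ell-\lambda)}.$$

By (U), the last term is negligible.

*Case (L).* Put $a=-p/2$. At wealth $y\le1$, hold

$$\theta K(p),\qquad \theta=1-y^a. \tag{6}$$

Since $BK(p)\le1/a$ and $y\theta\le a(1-y)$, the next wealth $y'$ is at most one.

Let $\phi(y)=(y^{-a}-1)^2$. For $y<1$, the function $\log\phi$ is concave in $\log y$, with slope $p/\theta$. Bernoulli's inequality therefore gives

$$\phi(y')\le\phi(y)(1+\theta BK(p))^{p/\theta}\le\phi(y)R_p^p.$$

Wealth one stays at one. As $a^2(1-y)^2\le\phi(y)\le y^p$, the rule (6) has cost at most $a^{-2}e^{-sI}$.

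Conversely, take any policy. For large $s$, the Berry–Esseen theorem gives $Q_p(-\sigma\sqrt s\le S_s\le-\log16)\ge1/4$. By (4), $Q_p(\vartheta_s>8)\le1/8$. So with $Q_p$-probability at least $1/8$ we have $x_s\le1/2$ and $|S_s|\le\sigma\sqrt s$. Changing measure gives the lower bound. ∎

For a function $\Psi$ of the rate, define

$$(\mathcal T_s\Psi)(\ell)=-\log\operatorname*{opt}_{K\in\mathcal K}E\exp\Big\{-\Psi\Big(\ell+\frac{\ell-\log R(K)}s\Big)\Big\},$$

where opt is max in case (U) and min in case (L). Let $\mathcal T_s^\circ$ be the same expression with the fixed choice $K=K(p(\ell))$. By (2), $U_{s+1}=\mathcal T_sU_s$.

Let $b$ bound $|\ell-\log R(K)|$ for $\ell\in J$ and $K\in\mathcal K$. Write $[\psi]$ for the supremum of $|\psi|$ within distance $b/s$ of $\ell$.

**Lemma 3.** *Let $|\ell-\ell_0|\le3\delta$ and $s\ge b/\delta$. Let $\psi\in C^3$ satisfy $[\psi']\le s$. At $\ell$, both $\mathcal T_s(sI+\psi)$ and $\mathcal T_s^\circ(sI+\psi)$ equal*

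$$(s+1)I+\psi+\frac\beta s+\frac{\sigma^2\psi''}{2s^2}+O\Big(\frac{1+[\psi']^2}{s^2}+\frac{[\psi''']}{s^3}\Big).$$

*Proof.* Define $\Delta$ by

$$(sI+\psi)\Big(\ell+\frac{\ell-y}s\Big)=sI(\ell)+\psi(\ell)+p(\ell-y)+\Delta(y).$$

For $|y-\ell|\le b$ we have $|\Delta|+|\Delta'|\le C\eta$, where $\eta=(1+[\psi'])/s$.

The quantity to optimize is $E[R^pe^{-\Delta(\log R)}]$. It differs from $ER^p$ by a $C\eta$-Lipschitz function of $K$. Strong concavity of $ER^p/p$ shows that moving away from $K(p)$ worsens $ER^p$ by at least $c|K-K(p)|^2$. Optimizing therefore improves on $K(p)$ by at most $O(\eta^2)$. All these values lie between positive constants, so the same holds for their logarithms.

At $K(p)$,

$$-\log E[R_p^pe^{-\Delta}]=-\Lambda(p)+E_p\Delta+O(\eta^2).$$

Since $E_p\log R_p=\ell$, Taylor's formula gives

$$E_p\Delta=\frac{\sigma^2I''}{2s}+\frac{\sigma^2\psi''}{2s^2}+O\Big(\frac1{s^2}+\frac{[\psi''']}{s^3}\Big).$$

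Now use $p\ell-\Lambda=I$ and $\sigma^2I''=2\beta$. ∎

The operator $\mathcal T_s$ is monotone, commutes with adding constants, and uses only values within distance $b/s$. Induction gives the following **comparison principle**. Let $\mathcal I\subset\mathcal I'\subset J$ be intervals, where $\mathcal I'$ contains the $b/n$-neighborhood of $\mathcal I$. Suppose that:

- $\Psi_n\le U_n$ on $\mathcal I'$;
- $\Psi_s\le U_s$ on $\mathcal I'\setminus\mathcal I$ for $s\ge n$;
- $\mathcal T_s\Psi_s\ge\Psi_{s+1}-e_s$ on $\mathcal I$ for $s\ge n$, where $e_s\ge0$.

Then $\Psi_s\le U_s+\sum_{j\ge n}e_j$ on $\mathcal I'$ for $s\ge n$. The version with reversed inequalities and error signs also holds.

The next result replaces the exact state separation of [1].

**Theorem 1.** *Under Assumptions 1 and 2, write*

$$f_s(e^{-s\ell})=\exp\{-sI(\ell)-\beta(\ell)\log s-D_s(\ell)\}.$$

*Then $D_s(\ell)$ is bounded for large $s$ and $|\ell-\ell_0|\le\delta$. If $\log R_{p_0}$ is nonlattice, then $D_s(\ell)$ has a finite limit $D$ as $s\to\infty$ and $\ell\to\ell_0$.*

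*Proof.* **Step 1: boundedness.** Let $|\ell_1-\ell_0|\le\delta$ and $h=\ell-\ell_1$. Put

$$\Psi_s^0=sI+\beta\log s,\qquad \Psi_s^\pm=\Psi_s^0\pm\varepsilon sh^4.$$

For small $\varepsilon$ and large $s$, Lemma 3 gives

$$\mathcal T_s\Psi_s^\pm-\Psi_{s+1}^\pm=\mp\varepsilon h^4+O(\varepsilon^2h^6+\varepsilon h^2/s+s^{-2}\log^2s).$$

Use $Ch^2/s\le h^4/4+C^2/s^2$ and fix $\varepsilon$ small. With $e_s=Cs^{-2}\log^2s$, we obtain

$$\mathcal T_s\Psi_s^+\le\Psi_{s+1}^++e_s,\qquad \mathcal T_s\Psi_s^-\ge\Psi_{s+1}^--e_s,\qquad |\mathcal T_s\Psi^0_s-\Psi^0_{s+1}|\le e_s. \tag{7}$$

These inequalities hold for $|\ell-\ell_0|\le3\delta$, and also with $\mathcal T_s^\circ$.

By Lemma 2, $\Psi_s^-\le U_s\le\Psi_s^+$ on $\delta<|h|\le2\delta$ for all $s$ beyond some $n$. At $s=n$, the same bounds hold on $|h|\le2\delta$ up to a constant. Since $\sum e_s<\infty$, comparison gives $\Psi_s^--C\le U_s\le\Psi_s^++C$ there for all $s\ge n$. Taking $\ell=\ell_1$ proves boundedness.

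**Step 2: a local improvement.** Assume that $\log R_{p_0}$ is nonlattice. Let $\underline D$ and $\overline D$ be the lower and upper limits of $D_s(\ell)$ as $s\to\infty$ and $\ell\to\ell_0$. Suppose $\underline D<\overline D$. We find $r,\gamma\in(0,1)$ such that, for each large $n$, one of

$$D_n\ge\underline D+\gamma,\qquad D_n\le\overline D-\gamma \tag{8}$$

holds throughout $|\ell-\ell_0|\le r/\sqrt n$.

Write $p=p_0$. Let $G^-<G^+$ be the numbers $e^{-\underline D}/p$ and $e^{-\overline D}/p$ in increasing order, and put $\zeta=G^+-G^-$. Fix a small $\eta>0$ and take $n$ large depending on $\eta$. Put $N=\lfloor\eta^2n\rfloor$ and $k=n-N$. The constants in this step depend on neither $\eta$ nor $n$.

For $s\in\{k,n\}$ define

$$G_s(w)=p^{-1}n^{\beta(\ell_0)}e^{sI(\ell_0)+pw}f_s(e^{-s\ell_0-w}).$$

With $\ell=\ell_0+w/s$,

$$pG_s(w)=\exp\{-D_s(\ell)-s[I(\ell)-I(\ell_0)-p(\ell-\ell_0)]-\beta(\ell)\log s+\beta(\ell_0)\log n\}.$$

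Step 1 and $I''>0$ give $|G_s(w)|\le C$ for $|w|\le\delta s$. Moreover, for $|w|\le2\sqrt{\eta n}$,

$$G_s(w)=e^{-D_s(\ell)}/p+O(\eta),\qquad G^--C\eta\le G_s(w)\le G^++C\eta. \tag{9}$$

The function $\phi_v(\vartheta)=\vartheta^pG_k(v-\log\vartheta)$ is a positive multiple of $f_k(\vartheta e^{-k\ell_0-v})/p$, so it is concave. Boundedness and concavity show that $G_k$ is $C$-Lipschitz on $|v|\le\delta k/2$.

Let $|w|\le\eta^2\sqrt n$ and $v=w-S_N$. Dynamic programming and (4) give

$$G_n(w)=\max E_p\,\phi_v(\vartheta_N), \tag{10}$$

with the maximum over $N$-period policies. For small $\eta$, both $v$ and $v-\log\vartheta_N$ lie in $[-\delta k/2,\delta k/2]$.

Stone's theorem [20] applies to a centered nonlattice walk with finite variance $\sigma^2$. It states that, for fixed $h>0$,

$$\sup_y\big|\sqrt N\,Q_p(y\le S_N<y+h)-h\varphi(y/\sqrt N)\big|\to0,$$

where $\varphi$ is the centered normal density of variance $\sigma^2$. Put $\mathcal A(w)=E_pG_k(w-S_N)$. Extend $G_k$ from the interval above as a bounded Lipschitz function, and discretize with mesh $h=\eta$. Stone's theorem and tightness then allow us to replace $S_N$ by a normal variable, with error $O(\eta)$. Shifting that variable by $w$ changes its law by $O(|w|/\sqrt N)=O(\eta)$ in total variation. Hence

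$$|\mathcal A(w)-\mathcal A(0)|\le C\eta.$$

If $\mathcal A(0)\ge G^-+\zeta/2$, the choice $\vartheta_N=1$ in (10) gives $G_n(w)\ge G^-+\zeta/2-C\eta$.

Suppose instead that $\mathcal A(0)<G^-+\zeta/2$. Define

$$\mathcal E=\{|S_N|\le\sqrt{\eta n}\},\qquad \mathcal E'=\mathcal E\cap\{G_k(v)\le G^+-\zeta/4\}.$$

Chebyshev's inequality gives $Q_p(\mathcal E^c)\le C\eta$. By (9),

$$\mathcal A(w)\ge G^-+\tfrac34\zeta(1-Q_p(\mathcal E'))-C\eta,$$

so $Q_p(\mathcal E')\ge1/4$ for small $\eta$.

Put $\Theta(\vartheta)=\phi_v(\vartheta)-pG^+(\vartheta-1)$. Since $pG^+>0$, (4) and (10) give $G_n(w)\le E_p\Theta(\vartheta_N)$ for an optimal policy. For either sign of $p$, we can fix $\Gamma>1$ so large that

$$G^+\Gamma^{-p}<G^-,\qquad G^+\Gamma^{-p}+pG^+<G^+,\qquad G^+\Gamma^p-pG^+(\Gamma-1)<G^-.$$

On $\mathcal E$, (9) yields

$$\Theta(\vartheta)\le G^+-c(\vartheta-1)^2+C\eta\qquad(1/\Gamma\le\vartheta\le\Gamma).$$

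It also yields $\Theta(\Gamma)<\Theta(1)$ and $\phi_v(1/\Gamma)<\phi_v(1)$. By concavity, $\Theta\le\Theta(\Gamma)$ on $[\Gamma,\infty)$, and $\Theta\le\phi_v(1/\Gamma)+pG^+\le G^+-c$ on $(0,1/\Gamma]$. Thus $\sup\Theta\le G^++C\eta$ on $\mathcal E$.

On $\mathcal E'$, the Lipschitz bound also gives $\Theta\le G^+-\zeta/8$ on a fixed neighborhood of one. Hence $\sup\Theta\le G^+-c$ on $\mathcal E'$.

Off $\mathcal E$, we have $\phi_v(\vartheta_N)\le C\vartheta_N^p$ if $p>0$, and $\phi_v\le0$ if $p<0$. In both cases $\Theta(\vartheta_N)\le C$. Altogether,

$$G_n(w)\le G^+-c/4+C\eta.$$

Fix $\eta$ small. The two cases and (9) prove (8) with $r=\eta^2$.

**Step 3: propagation.** Suppose the first alternative in (8) holds for infinitely many $n$. Fix $\varepsilon>0$. Choose $\delta'\le\delta$ such that $D_s\ge\underline D-\varepsilon$ on $|\ell-\ell_0|\le2\delta'$ for all large $s$. Take one of these $n$, sufficiently large.

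The function $\chi(y)=(1-y^2)_+^4$ is $C^3$ and satisfies $\chi'^2\le C\chi$ and $\chi''\ge-C\chi$. For $s\ge n$ put

$$\Psi_s=\Psi_s^0+\underline D-\varepsilon+\gamma_s\chi\big(\sqrt n(\ell-\ell_0)/r\big),$$

where $\gamma_n=\gamma$ and $\gamma_{s+1}=\gamma_s(1-C_1n/s^2)$. Lemma 3 gives

$$\mathcal T_s\Psi_s-\Psi_{s+1}\ge(C_1-C)\frac{\gamma_sn}{s^2}\chi-C\Big(\frac{\log^2s}{s^2}+\frac{n^{3/2}}{s^3}\Big),$$

where $C$ depends on $r$ but not on $n$ or $\varepsilon$. Take $C_1=C$. Then $\gamma_s\ge\gamma e^{-4C_1}$, and the errors sum to $O(n^{-1/2})$.

Apply comparison on the intervals of radii $\delta'$ and $2\delta'$ about $\ell_0$. Letting $s\to\infty$ and $\ell\to\ell_0$ gives

$$\underline D\ge\underline D-\varepsilon+\gamma e^{-4C_1}-O(n^{-1/2}).$$

This is impossible for small $\varepsilon$ and large $n$. The second alternative in (8) is excluded in the same way, using $\Psi_s^0+\overline D+\varepsilon-\gamma_s\chi$. Hence $\underline D=\overline D$. ∎

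## IV. Tracking at and below the Kelly Rate

This section needs neither cash nor Assumption 2. Define

$$w_*=\lim_{\varepsilon\downarrow0}\ \sup\{W_k(x):k\ge0,\ x^2e^{\lambda k}\le\varepsilon\}.$$

**Theorem 2.** *Suppose that Assumption 1 holds and $\lambda<2g$. Then $0<w_*\le1$. As $T\to\infty$, locally uniformly in $\theta>0$,*

$$W_T(e^{-\kappa T}/\theta)\to w_*\qquad(\lambda/2<\kappa<g), \tag{11}$$

$$W_T(e^{-gT-z\sigma(0)\sqrt T}/\theta)\to w_*\Phi(-z)\qquad(z\in\mathbb R). \tag{12}$$

*If cash is available, then $w_*=1$. If no $R(K)$ is constant, then $w_*<1$.*

*Proof.* The upper bound in (11) follows from the definition of $w_*$.

For the lower bound, fix $k$ and $y>0$, and put $\rho_t=x_t/(ye^{-\kappa(T-k-t)})$. Until time $T-k$, hold $K(0)$ when $\rho_t\le1$, and $\hat K$ otherwise. Since $\kappa<g$, there is $\alpha>0$ with $E(R_0e^{-\kappa})^{-\alpha}<1$. Since also $\lambda<2\kappa$, there is $q<1$ such that

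$$E\rho_{t+1}^2\le qE\rho_t^2+C,\qquad E\rho_{t+1}^{-\alpha}\le qE\rho_t^{-\alpha}+C.$$

The initial ratio does not depend on $T$. For large $T$, the wealth $X=x_{T-k}$ therefore satisfies

$$E(X/y)^2+E(X/y)^{-\alpha}\le C, \tag{13}$$

with $C$ independent of $k$ and $y$. Taking $k=0$ and $y$ small gives $2EX-EX^2\ge2cy-Cy^2>0$. Thus $w_*>0$.

Now choose $(k,\xi)$ with $\xi^2e^{\lambda k}\le\varepsilon$ and $W_k(\xi)\ge w_*-\varepsilon$, and put $y=\varepsilon^{-1/4}\xi$. By (13), $P(X<\xi)\le C\varepsilon^{\alpha/4}$. If $X\ge\xi$, invest $\xi$ optimally for the last $k$ periods. Invest all remaining wealth in $\hat K$. The latter account has terminal second moment at most $Cy^2e^{\lambda k}\le C\sqrt\varepsilon$. Hence

$$\|x_T-1\|_2\le(1-w_*+\varepsilon+C\varepsilon^{\alpha/4})^{1/2}+C\varepsilon^{1/4}.$$

This proves (11).

For the lower bound in (12), fix $\kappa\in(\lambda/2,g)$. Hold $K(0)$ until wealth first exceeds $e^{-\kappa s}$, where $s$ is the remaining time, or until $s=\lfloor T^{1/3}\rfloor$. By the central limit theorem, the probability of crossing has lower limit at least $\Phi(-z)$. The overshoot factor is bounded, so by (11) the continuation value at crossing is $w_*+o(1)$. If there is no crossing, holding $\hat K$ gives at least $-e^{(\lambda-2\kappa)s}=o(1)$.

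For the upper bound, put $k=\lfloor T^{2/3}\rfloor$ and use (4) with $p=0$. Under any policy,

$$x_{T-k}=\theta^{-1}\vartheta_{T-k}\exp\{-gk-z\sigma(0)\sqrt T+S_{T-k}\}.$$

Outside an event of probability $o(1)$, we have $\vartheta_{T-k}\le T$ and $|S_{T-k}|\le T^{3/5}$. Then $x_{T-k}^2e^{\lambda k}\to0$, so $W_k(x_{T-k})\le w_*+o(1)$.

If in addition $S_{T-k}\le z\sigma(0)\sqrt T-T^{2/5}$, apply (5) with $p=T^{-1/3}$. Since $\Lambda(p)\le gp+Cp^2$, this gives $W_k(x_{T-k})\le o(1)$. The additional inequality fails with probability tending to $\Phi(-z)$. As $W_k\le1$ always, (12) follows.

With cash, $\lambda\le0$, and every regular negative $p$ near zero satisfies (L). Lemma 2 and (11) then give $w_*=1$. If no $R(K)$ is constant, then (2) gives $W_k\le\max_K(ER)^2/ER^2<1$ for $k\ge1$. Also $W_0(x)\le2x$. Hence $w_*<1$. ∎

## V. Application to Dynamic MV Portfolio Selection

### A. The Efficient Frontier

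Define

$$\kappa(p)=\begin{cases}\ell(p),&p\le0,\\ \ell(p)-I(p),&0<p<1.\end{cases}$$

By Lemma 1, this function is continuous and strictly increasing. It satisfies $\kappa(0)=g$. As $p\uparrow1$, it tends to $\log\max_KER(K)$, the largest attainable growth rate of the mean.

Put $M_T(m)=m^2+F_T(m)$. This is a convex function, equal to $+\infty$ at unattainable means.

**Lemma 4.** *Let $q\in[0,1)$, $0<a_1\le a_2$ and $L_T,\delta_T>0$. Suppose that, locally uniformly in $\theta>0$,*

$$a_1-o(1)\le\theta^qW_T(1/(\theta L_T))/\delta_T\le a_2+o(1).$$

*If $m_T\sim L_T\delta_T$, then $m_T$ is attainable for large $T$. All limit points of $\delta_TM_T(m_T)/m_T^2$ lie in $[h(a_2),h(a_1)]$, where*

$$h(a)=\max_{\theta>0}(2\theta-a\theta^{2-q}).$$

*Proof.* The convex function $M_T^*(L)=\sup_m[2Lm-M_T(m)]$ equals $L^2W_T(1/L)$ for $L>0$. For $m=\mu L_T\delta_T$ and $L=\theta L_T$, consider the concave function of $\theta$

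$$\frac{2Lm-M_T^*(L)}{L_T^2\delta_T}.$$

On compact subsets of $(0,\infty)$, it lies between $2\theta\mu-a_2\theta^{2-q}$ and $2\theta\mu-a_1\theta^{2-q}$, up to $o(1)$. For $\mu\in[1/2,2]$, its maximum over $\mathbb R$ is therefore attained in a fixed compact subset of $(0,\infty)$.

So the biconjugate of $M_T$ is finite near $m_T$. It follows that $m_T$ is interior to the domain of $M_T$, where $M_T$ equals its biconjugate. The two bounds give the claim. ∎

**Theorem 3.** *Let Assumption 1 hold.*

*(i) If $\lambda/2<\kappa<g$ and $m_T\sim e^{\kappa T}$, then*

$$F_T(m_T)/m_T^2\to1/w_*-1.$$

*(ii) If $\lambda<2g$ and $m_T\sim e^{gT+z\sigma(0)\sqrt T}$, then*

$$F_T(m_T)/m_T^2\to\frac1{w_*\Phi(-z)}-1.$$

*(iii) If $p$ satisfies Assumption 2 and $m_T\sim e^{\kappa(p)T}$, then*

$$\frac{F_T(m_T)}{m_T^2}\asymp\begin{cases}T^{\beta(p)/(1-p)}e^{TI(p)}&\text{in case (U)},\\[2pt] T^{-\beta(p)}e^{-TI(p)}&\text{in case (L)}.\end{cases}$$

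*If moreover $\log R_p$ is nonlattice, the ratio of the two sides in (iii) converges to a positive constant.*

*Proof.* Parts (i) and (ii) follow from Theorem 2 and Lemma 4, with $q=0$, $L_T=m_T$ and $\delta_T=1$.

In case (U), put

$$L_T=T^{\beta/(1-p)}e^{\ell T},\qquad \delta_T=T^{-\beta/(1-p)}e^{-TI},$$

so that $L_T\delta_T=e^{\kappa(p)T}$. The rate $\ell_T=T^{-1}\log(\theta L_T)$ differs from $\ell$ by $O(T^{-1}\log T)$. Expanding $I$ and $\beta$ in Theorem 1 gives

$$W_T(1/(\theta L_T))=\delta_T\theta^{-p}e^{-D_T(\ell_T)+o(1)}. \tag{14}$$

Apply Lemma 4 with $q=p$. Since $\delta_T\to0$, we have $F_T(m_T)\sim M_T(m_T)$. In the nonlattice case, the limiting constant is $h(e^{-D})$.

In case (L), we have $F_T(m_T)\ge m_T^2V_T(1/m_T)$ by definition. For the reverse bound, track $L=(1+\varepsilon)m_T$ optimally. The resulting mean is at least $L(1-\sqrt{V_T(1/L)})$, which exceeds $m_T$ for large $T$. Mixing with cash lowers the mean to $m_T$ without raising the variance. Thus $F_T(m_T)\le L^2V_T(1/L)$.

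Apply Theorem 1 to both bounds and let $\varepsilon\downarrow0$. In the nonlattice case, the limiting constant is $e^{-D}$. ∎

With cash, part (ii) has a consequence that is the same in every market satisfying Assumption 1. The squared Sharpe ratio of the frontier converges to $\Phi(-z)/\Phi(z)$. In particular, the Sharpe ratio at the target $e^{gT}$ tends to one.

### B. An Asymptotically Efficient Policy

Let $p_0$ satisfy Assumption 2. Choose a tracking level $L$ and an integer $N$. At wealth $x$ with $s$ periods remaining, the required rate is $\ell_s=s^{-1}\log(L/x)$.

**Feedback rule.**

1. While $s>N$ and $|\ell_s-\ell_0|\le\delta$, hold $K(p(\ell_s))$.
2. If the rate first leaves this window at some $s\ge N$, switch for the rest of the horizon. In case (U), hold $\hat K$. In case (L), use (6) with $y=x/L$ and $p$ frozen at $p(\ell_s)$.
3. Otherwise, use the optimal policy for $V_N(x/L)$ during the last $N$ periods.

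Only the last stage needs dynamic programming, and its length does not grow with $T$.

**Theorem 4.** *Let Assumptions 1 and 2 hold for $p=p_0$, let $\log R_p$ be nonlattice, and put $m_T=e^{\kappa(p)T}$. In case (L), take $L=m_T$. In case (U), take*

$$L=\theta_*T^{\beta/(1-p)}e^{\ell_0T},\qquad \theta_*=\Big(\frac{2e^D}{2-p}\Big)^{1/(1-p)}.$$

*For every $\varepsilon_0>0$ there is $N$ such that, for all large $T$, the rule satisfies*

$$|Ex_T/m_T-1|\le\varepsilon_0,\qquad \operatorname{Var}(x_T)\le(1+\varepsilon_0)F_T(m_T).$$

*Proof.* In this proof, $o(1)$ refers to letting first $T$ and then $N$ tend to infinity. Let $\tau\ge N$ be the remaining time when stage 1 stops, and put $\Xi_s=e^{-\Psi_s^0(\ell_s)}$. Note that $\ell_T\to\ell_0$. Apply (7) to $\mathcal T_s^\circ$ with center $\ell_1=\ell_T$. Optional stopping gives

$$E\Xi_\tau=(1+o(1))\Xi_T,\qquad E\big[\Xi_\tau e^{\varepsilon\tau(\ell_\tau-\ell_T)^4}\big]\le C\Xi_T, \tag{15}$$

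with the fixed $\varepsilon$ of Step 1.

On entering stage 2, we have $|\ell_\tau-\ell_T|\ge\delta/2$. The continuation value is at most $Ce^{-\tau I(\ell_\tau)}\le C\tau^C\Xi_\tau$ in absolute value. In case (U) this follows from (5) and (U); in case (L) it is the bound proved for (6). By (15), these paths contribute $o(1)\Xi_T$.

On entering stage 3, the continuation value is $\Xi_Ne^{-D_N(\ell_N)}$, with $D_N$ bounded. By (15), paths with $|\ell_N-\ell_T|>N^{-1/5}$ contribute $o(1)\Xi_T$. On the other paths, $D_N(\ell_N)\to D$ uniformly. The rule therefore has tracking value

$$(e^{-D}+o(1))\Xi_T=(1+o(1))f_T(1/L).$$

In case (L), this says $E(x_T-m_T)^2=(1+o(1))F_T(m_T)$. Since $F_T(m_T)/m_T^2\to0$, both claims follow.

In case (U), use $L_T$ from (14) and put $\mu=Ex_T/m_T$ and $\nu=Ex_T^2/(L_Tm_T)$. For each fixed $\theta>0$, (14) gives

$$2\theta\mu-\nu\le e^{-D}\theta^{2-p}+o(1),$$

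with equality up to $o(1)$ at $\theta_*$. Subtract the equality, and let $\theta$ approach $\theta_*$ from both sides. This gives

$$2\mu\to(2-p)e^{-D}\theta_*^{1-p}=2,\qquad \nu\to2\theta_*-e^{-D}\theta_*^{2-p}=h(e^{-D}).$$

The last number is the constant found in Theorem 3. ∎

## VI. Examples

**Example 1 (no shorting and no borrowing).** Let $A=1$ and $\mathcal K=[0,1]$. Let $B$ equal $0.1$ with probability $0.6$, and $-0.1$ otherwise. Then

$$K(p)=\min\Big\{1,\ 10\tanh\frac{\log1.5}{2(1-p)}\Big\}.$$

The only irregular exponent is $p^*=1-\log(1.5)/\log(11/9)\approx-1.02$. Above it, $\varrho=0$ and $\beta=1/2$. Below it, $\varrho=1$ and $\beta=(1-p)/2$.

Every regular $p<0$ satisfies (L), because $|p|BK(p)\le\frac12\log1.5$. Theorem 3 therefore gives the exact order of the frontier at every rate in $(0,\log1.02)$ except $\kappa(p^*)$.

If only shorting is banned, the Riccati solution gives $F_T(m)/m^2\sim0.96^T$ for every exponentially growing target. Once borrowing is also banned, this ratio tends to one at $\kappa=g\approx0.0150$. At $p=1/2$, where $\kappa\approx0.0186$, it has order $Te^{TI}$ with $I\approx0.0012$.

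**Example 2 (fully invested portfolios).** Take two independent assets with gross returns $1.02\pm0.05$ and $1.08\pm0.20$, each with equally likely signs. Require long-only, fully invested portfolios. Then

$$\lambda/2\le\tfrac12\log1.0429<0.022,\qquad g\ge\tfrac12\log1.1264>0.059.$$

No portfolio is riskless, so $0<w_*<1$. By Theorem 3(i), the least coefficient of variation of terminal wealth has the same positive limit for every target rate from $2.2\%$ to $5.9\%$.

## VII. Conclusion

For bounded i.i.d. returns and wealth-proportional constraints, the Riccati equation of [1] supplies a floor for the second moment of terminal wealth. In the ranges covered by Theorem 3, the long-horizon frontier above that floor consists of a plateau, a Gaussian window at the Kelly rate, and branches described by one-period power-utility problems. The active constraints determine the polynomial factor on those branches.

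The constants $w_*$ and $D$ are obtained as limits, and we have no general closed form for them. We have not determined the sharp order on the two branches at irregular exponents, for targets at or below the Riccati floor, or for the decay below the Kelly rate when (L) fails. Serially correlated returns also remain open.
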